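# The Price of Convex Control in Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convex combination of optimizers can outperform each of its components, but the right combination depends on the fitness function. This paper determines the cost of not knowing it. If some convex combination of $k$ black-box optimizers solves a problem in expected time $T$, then one fixed optimizer solves it in expected time $O(T^{(k+1)/2})$. The main result is a matching lower bound. For every linearly independent bank of unbiased mutation operators in the (1+1) EA, no black-box algorithm of any kind does better, even on unimodal functions. The same law governs other mutation parameters, each of which costs a factor $\sqrt T$. For example, the functions solved in time $T$ by some mutation rate $c/n$, with $c$ in a fixed range, have black-box complexity $\Theta(T^{3/2})$. It is also proven that the runtime over the convex span of such a bank can follow essentially any prescribed profile, so that every mixture is exponentially faster than all distant mixtures on some problem.**

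## I. Introduction and Motivation

Lockett [14], building on work with Miikkulainen [15], studied performance along the convex span of a bank of optimizers. He suggested that interior points of the span should often be best, and proposed *convex control*, the search for the combination best suited to a given problem. Two questions determine the value of this proposal. How much can the best mixture gain? And how much of that gain is available to an algorithm that is not told which mixture is best?

Earlier answers concern particular problems or mechanisms. Lehre and Özcan [12] exhibited a function on which two mutation operators must be mixed, and He, He and Dong [7] gave conditions under which mixing helps. Antipov and Doerr [2] proved a gain from switching algorithms on OneMax. Kelley [10] showed that the optimal mutation rates $c/n$ of the (1+1) EA are dense in $c\ge1$, using functions on which different values of $c$ differ in runtime by constant factors. Hyper-heuristics and configurators provably find good settings on benchmarks such as LeadingOnes [13, 6], and empirical parameter landscapes are often benign [17].

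The known negative results restrict the controller. Jansen and Wegener [9] defeated one schedule of mutation rates. Doerr et al. [4] showed that a randomly drawn rate must lose a factor of order $\sqrt m$ on a jump function of some width $m$. Kleinberg, Leyton-Brown and Lucier [11] bounded configurators that can only run the target algorithm. None of these results excludes a parameterless algorithm that stays within a logarithmic factor of the best mixture on every function.

This paper determines the true overhead up to a constant factor. Consider a (1+1) EA whose mutation operator has $d$ independent continuous parameters; a bank of $k$ operators has $d=k-1$. Under mild regularity conditions, the functions that some setting solves in expected time $T$ have black-box complexity

$$\Theta\big(T^{1+d/2}\big).$$

The upper bound (Theorem 3.1) is short and applies to arbitrary optimizers. The lower bound (Theorem 5.2) is the main result. It holds against all black-box algorithms, including those that use populations, models, restarts or learned controllers. The first question is answered by Theorem 5.4: the gain can be exponential at every point of the span.

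The proofs rest on fitness functions that execute a program as the EA descends them. The program estimates the parameters of the EA to precision $T^{-1/2}$ and then sends it down a secret path selected by the estimate. A recursive construction makes the slowdown of this computation constant, so no logarithmic factors are lost.

Several ideas are borrowed. The restart scheme is in the spirit of Luby, Sinclair and Zuckerman [16]. The count of $T^{d/2}$ distinguishable parameter values is familiar from universal coding [18]. Long paths are due to Horn, Goldberg and Deb [8], and hidden random paths were used for lower bounds by Aldous [1] and by Droste, Jansen and Wegener [5].

## II. Review of Optimizers and Performance

### A. Formal Setting

Following [14, 15], an optimizer $\mathcal G$ assigns to a finite trajectory $t$ and a fitness function $f$ the distribution $\mathcal G[t,f]$ of the next point. All optimizers here are *black-box*: they depend on $f$ only through the values already observed. They may use private randomness. The convex combination $\mathcal G_\alpha=\sum_i\alpha_i\mathcal G_i$ chooses a component afresh at each step.

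Fitness is minimized, and $\psi(\mathcal G,f)$ is the expected number of evaluations up to the first global optimum. A function on $\{0,1\}^n$ is *unimodal* if each non-optimal point has a strictly better Hamming neighbor. The notation $|\cdot|$ means Hamming weight for bit strings and the maximum norm for real vectors.

**Definition 1:** For a family $(\mathcal G_\theta)_{\theta\in\Theta}$, let $\mathcal E(T)$ be the set of functions $f$ with $\psi(\mathcal G_\theta,f)\le T$ for some $\theta$. The *price* of the family is

$$\mathrm{Price}(T)=\inf_{\mathcal H}\ \sup_{f\in\mathcal E(T)}\psi(\mathcal H,f),$$

where $\mathcal H$ ranges over all black-box optimizers.

Thus the price is the black-box complexity of $\mathcal E(T)$ in the sense of [5].

### B. Mutation Families

An unbiased mutation on $\{0,1\}^n$ draws a number $j$ from a *flip distribution* and flips $j$ distinct, uniformly chosen bits. The (1+1) EA starts at a uniform point and repeatedly mutates its current point, accepting any offspring that is no worse.

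**Definition 2:** Let $\Theta\subset\mathbb R^d$ be compact, with $d\ge1$. A *mutation family* consists of the (1+1) EAs $\mathcal G_\theta$ with flip distributions $p^n_\theta$. These are required to be continuous in $\theta$ and to converge in $\ell^1$ as $n\to\infty$, uniformly in $\theta$, to distributions $p_\theta$ with $p_\theta(0)<1$. Write $p^+_\theta$ for the restriction of $p_\theta$ to the positive integers.

- The family is *identifiable* if $p_\theta^+$ and $p_{\theta'}^+$ are not proportional when $\theta\ne\theta'$.
- It has *rank $d$* if $\theta\mapsto p^+_\theta\in\ell^1$ is continuously differentiable near an interior point at which $p^+_\theta,\partial_1p^+_\theta,\dots,\partial_dp^+_\theta$ are linearly independent.

Call a bank of $k\ge2$ unbiased operators *independent* if their flip distributions converge in $\ell^1$ and the limits $p_1^+,\dots,p_k^+$ are linearly independent. The convex span of the corresponding EAs is then an identifiable family of rank $k-1$. A comparison of tails shows that any bank of distinct operators is independent if it is drawn from the following list: $r$-bit flips with $r\ge1$, standard bit mutations with rate $c/n$ for $c>0$, and power-law flip distributions with exponent greater than one.

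Standard bit mutation with $c$ ranging over an interval $[c_1,c_2]$, $0<c_1<c_2$, has Poisson limits. It is an identifiable family of rank one.

The fitness functions constructed below will measure the ratios

$$\rho_j(\theta)=\frac{\tilde p_\theta(j)}{\tilde p_\theta(1)}\quad(j\ge2),\qquad\text{where}\quad \tilde p_\theta(r)=\sum_{j\ge r}p_\theta(j)\binom jr2^{-j}.$$

They are continuous, since $\tilde p_\theta(1)>0$. Write $\rho_J=(\rho_j)_{j\in J}$.

**Lemma 2.1:** (a) If the family has rank $d$, there is a set $J$ of size $d$ such that $\rho_J$ has a continuous right inverse on some closed cube of positive radius.

(b) If the family is identifiable and $\varepsilon>0$, there are a finite set $J$ and $\eta>0$ such that $|\rho_J(\theta)-\rho_J(\theta')|\le4\eta$ implies $|\theta-\theta'|\le\varepsilon$.

*Proof:* The linear map $p^+\mapsto(\tilde p(r))_{r\ge1}$ is injective on $\ell^1$. Indeed, if $g(z)=\sum_{j\ge1}p(j)z^j$, then the $\tilde p(r)$ are the nonconstant Taylor coefficients of $g((1+z)/2)$, and $g(0)=0$.

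In (a), the images of the $d+1$ given sequences are therefore independent. The coordinate $r=1$ does not vanish on the first of them, so it can be completed by a set $J$ of $d$ coordinates to give a nonzero minor. Up to sign, this minor is $\tilde p_\theta(1)^{d+1}$ times the Jacobian determinant of $\rho_J$. The inverse function theorem applies.

In (b), injectivity shows that any two distinct parameters are separated by some $\rho_j$. The claim follows by compactness of the set of pairs at distance at least $\varepsilon$. ∎

## III. An Upper Bound for Arbitrary Optimizers

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

**Definition 3:** A family of optimizers has *dimension at most $d$* if for each integer $s\ge1$ there is a set $\Theta_s\subseteq\Theta$ of size $O(s^{d/2})$ with the following property. For every $\theta$, some $\theta'\in\Theta_s$ satisfies $h^2(\mathcal G_\theta[t,f],\mathcal G_{\theta'}[t,f])\le1/(32s)$ for all $t,f$.

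The convex span of any $k$ optimizers, on any search domain, has dimension at most $k-1$. The reason is that

$$h^2(\mathcal G_\alpha[t,f],\mathcal G_\beta[t,f])\le\tfrac12\sum_i\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2$$

and $(\sqrt{\alpha_i})_i$ lies on the unit sphere of $\mathbb R^k$. Standard bit mutation with $c\in[c_1,c_2]$ has $h^2=O((c-c')^2)$ uniformly in $n\ge2c_2$, and so has dimension at most one.

**Theorem 3.1:** For a family of dimension at most $d$, there is a single optimizer $\mathcal H$ with $\psi(\mathcal H,f)=O(T^{1+d/2})$ for all $T$ and all $f\in\mathcal E(T)$.

*Proof:* Choose $R$ with $(3/4)^R2^{1+d/2}<1$. In phase $s=1,2,4,\dots$, let $\mathcal H$ perform $R$ independent runs of length $s$ for each parameter in $\Theta_s$. This phase costs $O(s^{1+d/2})$.

Suppose $\psi(\mathcal G_\theta,f)\le T$ and $s\ge2T$, and take $\theta'$ as in Definition 3. Integrating out one step at a time shows that the laws $P,P'$ of the first $s$ points satisfy $\int\sqrt{dP\,dP'}\ge(1-\frac1{32s})^s\ge\frac{31}{32}$. Their total variation distance is therefore at most $\sqrt{2h^2(P,P')}\le1/4$.

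By Markov's inequality, $\mathcal G_\theta$ succeeds within $s$ steps with probability at least $1/2$. Hence $\mathcal G_{\theta'}$ does so with probability at least $1/4$, and the phase fails with probability at most $(3/4)^R$. The expected costs of these phases are bounded by a convergent geometric series. ∎

## IV. Fitness Functions That Run Programs

Fix a mutation family and a finite set $J$ of integers greater than one, and put $\lambda=10^{-3}$. The construction has an accuracy parameter $\sigma>0$, always assumed sufficiently small in terms of the family and $J$. Every register size $b$ will be at least $1/\sigma$, so inequalities valid for all large $b$ are used freely. All estimates are uniform in $\theta$.

### A. Registers

Let $b_0\ge1/\sigma$ be a multiple of 8, let $b_i=2^ib_0$, and suppose $b_L\le\sigma n$. For $0\le i\le L$, *register $i$* consists of $b_i$ logical bits. Each logical bit is the parity of its own block of coordinates of $x\in\{0,1\}^n$. The blocks are disjoint, of size $\lfloor n/(2b_0)\rfloor$ in register 0 and $\lceil nb_i^{-3/2}\rceil$ in register $i\ge1$.

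Register 0 occupies a fraction between $1/2-\sigma$ and $1/2$ of the coordinates. The other registers together occupy at most $3\sqrt\sigma+2\sigma$. At least a quarter of the coordinates are unused. Let $\pi(x)$ be the vector of all logical bits.

**Lemma 4.1:** A mutation adds to $\pi(x)$, modulo two, a random vector $\Delta$ whose law does not depend on $x$. This law has the following properties.

(a) It is invariant under permutations within each register. In particular, register $i$ changes by a given vector of weight $r$ with probability at most $1/\binom{b_i}r$.

(b) Each unit vector of register $i$ has probability at least $c_0b_i^{-3/2}$, where $c_0>0$ depends only on the family.

(c) Let $q_r$ be the probability that $\Delta$ equals a given vector of weight $r$ supported in register 0. For fixed $r\ge1$, $\binom{b_0}rq_r\to\tilde p_\theta(r)$ as $\sigma\to0$, uniformly over the admissible $b_0,L,n$.

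*Proof:* The first assertion and (a) follow from linearity of $\pi$ and symmetry. Note that $n\to\infty$ as $\sigma\to0$. By Definition 2, the flip distributions are uniformly tight, and for some fixed $m$ they give $\{1,\dots,m\}$ probability bounded away from zero. Given a flip count in this set, one flip lands in a given block of size $s$ and the rest land on unused coordinates with probability at least $5^{-m}s/n$. This proves (b).

For a fixed flip count $j$, with probability tending to one no block is hit twice and no register $i\ge1$ is hit. The number of flips in register 0 tends in law to $\mathrm{Bin}(j,1/2)$. Tightness gives (c). ∎

Let $Y_i$ be the space of logical vectors that vanish in all registers above $i$. Two vectors are *$i$-far* if their Hamming distance in register $i$ lies in $[b_i/8,7b_i/8]$. By (a), a mutation from one to the other has probability at most $2^{-b_i/8}$.

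### B. Modules

**Definition 4:** Write $b=b_i$. A *module of level $i$* is a set $S\subseteq Y_i$ with $|S|\le2^{\lambda b}$, linearly ordered from worst to best, together with one or more disjoint nonempty *exit zones* $O_u\subseteq S$. The best point $\omega_u$ of $O_u$ is called a *terminal*. The following conditions are required.

- (M1) Each non-terminal point has a better Hamming neighbor in $S$.
- (M2) The worst $3b/8$ points form, in order, a path that starts at 0 and sets one more bit of register $i$ at each step. This path is the *ramp*. Every other point has weight in $[3b/8,5b/8]$ in register $i$.
- (M3) The exit zones avoid the ramp, and their points are better than all other points. Points in different zones are $i$-far, and $\omega_u$ is $i$-far from every point of $S\setminus O_u$.

The *walk* on a module $M$ moves from $y$ to $y+\Delta$ whenever that is a better point of $S$, and it stops at a terminal. Its *output* is the index of the first exit zone visited. The *output law* of $M$ is the law of this index when the walk starts at 0. It is continuous in $\theta$. The *duration* $\tau(M)$ is the largest expected number of mutations until the walk stops, over all starting points and all $\theta$.

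Each non-terminal point is left at most once, and it is left with probability at least $c_0b^{-3/2}$ per step. So if every move in some collection has one-step probability at most $\delta$, then

$$\mathbb P(\text{the walk ever makes one of these moves})\le|S|^2\,\delta\,b^{3/2}/c_0.\tag{1}$$

In particular, an $i$-far move occurs with probability at most $2^{-b/9}$. The ramp makes the output insensitive to the exact point of entry.

**Lemma 4.2:** If the walk starts at a ramp point of weight less than $b/8$, its output is within $2^{-b/10}$ of the output law in total variation.

*Proof:* Compare it with a walk from 0, suppressing $i$-far moves in both. From a ramp point of weight at most $b/4$, the only remaining moves advance $r<b/8$ places along the ramp. The law $\nu$ of the advance does not depend on the point. For $2\le r<b/8$,

$$\nu(r)\le\frac{b^{3/2}}{c_0\binom br}\le4^{-r},$$

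since $\binom br\ge4^{r-2}\binom b2$ in this range.

Repeatedly advance the trailing walk until it meets or passes the leader. While the leader has weight at most $b/4$, an overshoot of $o\ge1$ has probability at most $\sum_{r>o}\nu(r)\le4^{-o}$. Hence $2^{\text{weight of the leader}}\,\mathbf 1\{\text{not yet met}\}$ is a supermartingale over these rounds. The leader passes $b/4$ before a meeting with probability at most $2^{-b/8}$. After meeting, the walks move together. The total error is at most $2^{-b/8}+2\cdot2^{-b/9}\le2^{-b/10}$. ∎

The next module takes one reading of the mutation operator. Put $a_j=b_0^{\,j-1}/j!$.

**Lemma 4.3:** For each $j\in J$ there is a module of level 0, the *$j$-fork*, with outputs 0 and 1. Its probability $\beta_j(\theta)$ of output 1 satisfies $a_j\beta_j(\theta)\to\rho_j(\theta)$ uniformly as $\sigma\to0$. There is also a *plain* module of level 0 with one terminal.

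*Proof:* Let $b=b_0$. Extend a ramp by one point $s$ of weight $3b/8$. Attach to $s$ two paths, arms 0 and 1, each of which sets $b/4$ further bits one at a time. The arms use disjoint coordinates. Delete the first $j-1$ points of arm 1. Order the points by increasing weight, breaking ties arbitrarily. The exit zones are the parts of the arms at distance greater than $b/8$ from $s$. Conditions (M1)–(M3) hold by inspection. Omitting arm 1 gives the plain module.

By Lemma 4.1, $q_1=\Theta(1/b)$ and $q_r\le1/\binom br$. At most $2r$ moves of length $r$ jump from the ramp over $s$. So the walk misses $s$ with probability at most $\sum_{2\le r\le5b/8}2rq_r/q_1=O(1/b)$. From $s$, it moves to the first remaining point of arm 1 with probability $(1+O(1/b))q_j/q_1$.

Every other move into or out of arm 1 has length $r>j$, and there are at most $2r$ such moves of each length. Their total probability is $O(b^{-j})$. Thus $\beta_j=q_j/q_1+O(b^{-j})$, and Lemma 4.1(c) completes the proof. ∎

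### C. Composition

Let $b=b_i$ with $i<L$. A *program of level $i$* is a directed acyclic graph with at most $2^{\lambda b/2}$ edges, all of whose nodes are reachable from a root that is not a sink. Each non-sink $v$ carries a level-$i$ module $M_v$, with point set $S_v$, and has one outgoing edge for each terminal of $M_v$. For a sink, put $S_v=\{0\}$ and $\tau(M_v)=0$. The *ideal run* starts at the root and chooses each edge independently from the output law at the current node.

A program is converted into a single module as follows. Give every node and every edge an independent uniform *key* in $\{0,1\}^{2b}$. Write points of $Y_{i+1}$ as $(y,z)$, where $y\in Y_i$ and the *label* $z$ fills register $i+1$. Let $[z,z']$ be the Hamming path obtained by overwriting $z$ with $z'$ from left to right. For a node $v$, and for an edge $e$ that leads from the terminal $\omega$ of $M_v$ to a node $w$, define the *pieces*

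$$C_v=S_v\times\{z_v\},\quad A_e=\{\omega\}\times[z_v,z_e],\quad B_e=[\omega,0]\times\{z_e\},\quad D_e=\{0\}\times[z_e,z_w].$$

Add the piece $D_0=\{0\}\times[0,z_{\rm root}]$, regarded as leading into the root.

Let $F_v$ be the union of the $D$-pieces leading into $v$, with $(0,z_v)$ removed. Let $P_e$ be the path $A_e\cup B_e$ without its two endpoints. The *region* of $v$ consists, from worst to best, of:

1. $F_v$, ordered by decreasing distance of the label from $z_v$, with ties broken lexicographically;
2. $C_v$, ordered as in $M_v$;
3. the paths $P_e$ leaving $v$, one after another, each in path order.

Order the regions topologically, with the sinks last. The result is the *composite*. Its exit zones are the regions of the sinks.

Call the keys *good* if two conditions hold. Every label in a piece other than $D_0$ has weight in $[3b/4,5b/4]$, and labels from pieces with no key in common are at a distance in the same interval. A label is specified by its piece and the number of positions overwritten, so there are $O(b^22^{\lambda b})$ weights and distances to consider. Each has law $\mathrm{Bin}(2b,1/2)$ and leaves the interval with probability at most $2e^{-b/16}$. Hence the keys are good except with probability $2^{-b/12}$. This event does not depend on the modules.

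**Lemma 4.4:** For good keys, the composite is a module of level $i+1$ with the following properties.

(a) From any start in $F_{\rm root}$, the sequence of regions visited is within $2^{-b/11}$ of the ideal run in total variation.

(b) From any point in the region of $v$, the expected time spent in that region is at most $\tau(M_v)+O(b^{5/2})$.

(c) If every path of the program has at most $K$ edges and $\tau(M_v)\le\tau$ for all $v$, then the composite has duration at most $K(\tau+b^3)$.

*Proof:* Pieces with no common key are $(i+1)$-far. The key $z_e$ is shared only by $A_e$, $B_e$ and $D_e$. The key $z_v$ is shared only by $C_v$, the $D$-pieces entering $v$ and the $A$-pieces leaving $v$. Every $A$-piece is $i$-far from every $D$-piece by (M2), and distinct $A$-pieces leaving $v$ are $i$-far by (M3).

It follows that the sets $F_v$, $C_v$ and $P_e$ are pairwise disjoint, so the order is well defined. The composite has at most $2^{2\lambda b}$ points. It satisfies (M1) because each non-terminal point has a better neighbor along its path or within its module. Goodness gives (M2), with the ramp at the start of $D_0$. It also gives (M3), with terminals $(0,z_u)$ for the sinks $u$.

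Call a move *exceptional* if it is $i$-far or $(i+1)$-far. By (1), applied to the composite with $\delta=2^{-b/8}$, such a move occurs with probability at most $2^{-b/9}$ from any start. The list of shared keys shows that all other moves obey these rules.

- From $F_v$, the walk stays in $F_v$ or enters $C_v$ at a ramp point of $M_v$ of weight less than $b/8$. If $v$ is a sink, it enters at $(0,z_v)$.
- In $C_v$, it makes exactly the moves of the walk on $M_v$ until it reaches an exit zone $O_u$.
- From that zone, it stays in the zone or enters the path $P_e$ belonging to $\omega_u$.
- From $P_e$, it stays in $P_e$ or enters $F_w$, where $w$ is the head of $e$.

By Lemma 4.2, given the past at entry into $C_v$, the output of the inner walk is within $2^{-b/10}$ of its output law. Summing these errors over the nodes and adding $2^{-b/9}$ proves (a).

For (b), consider first the time before any exceptional move. In $F_v$, the distance to $z_v$ is at most $2b$ and never increases. With probability $\Omega(b^{-3/2})$ per step it decreases or the walk leaves $F_v$. Reaching a terminal of $M_v$ or leaving $C_v$ takes expected time at most $\tau(M_v)$. That terminal and its path $P_e$ contain $O(b)$ points, each left in expected time $O(b^{3/2})$.

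After an exceptional move, the entire remaining walk takes expected time $O(2^{2\lambda b}b^{3/2})$. This contributes less than one to the expectation, which proves (b). Without exceptional moves the regions visited follow a path of the program, so the same estimates prove (c). ∎

### D. Secrecy

The random keys also prevent a black-box algorithm from skipping ahead. Define the *value* of a point of a composite to be its region, its part ($F_v$, $C_v$ or $P_e$), and its position in that part. The position is the distance and label in $F_v$, the inner value in $C_v$, and the index along the path in $P_e$. At level 0 the value is the rank.

Values lie in a finite ordered set that does not depend on any keys, and they induce the order of the module. A *query* returns the value of a point or reports that the point is absent.

**Definition 5:** A random module with one terminal is *$\gamma$-hard* if every randomized algorithm queries the terminal with probability at most $\gamma$ times its expected number of queries.

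In the modules to which this definition is applied, the terminal can be recognized from its value.

**Lemma 4.5:** Let a program of level $i$ be a tree. Suppose that certain nodes, called *locks*, carry independent $\gamma$-hard modules with $\gamma\le2$, and that all other modules are fixed. Draw the keys uniformly among good keys. Consider an algorithm making a random number $Q\le2^{\lambda b}$ of queries to the composite. Let $\Lambda$ count the locks $v$ such that some query lies in the region of a proper descendant of $v$. Then

$$\mathbb E\Lambda\le\gamma\,\mathbb EQ+2^{-b/20}.$$

*Proof:* Run the algorithm, with the same cap on queries, against a simulator that uses unconditioned keys. Initially the root is *open* and its key is revealed. Opening any other node reveals its key and the key of its incoming edge. The children of an open node that is not a lock are opened at once.

Given a query $(y,z)$, the simulator finds the first open unsolved lock $v$, if any, whose key has the same right half as $z$. It forwards $y$ to $M_v$. If $y$ is the terminal, then $v$ is *solved*, $M_v$ is revealed, and the child of $v$ is opened. The simulator then answers from the pieces revealed so far, using the forwarded answer when $z=z_v$. Otherwise it answers that the point is absent.

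Say that the simulation fails if the keys are not good, if two keys have the same right half, or if a queried label agrees in its left or right half with a key not revealed before that query. Unrevealed keys are uniform given the simulated past, and each half has $b$ bits. So failure has probability at most $2^{-b/13}$.

Every label on $[z,z']$ has the right half of $z$ or the left half of $z'$. Thus, barring failure, no query hits the region of an unopened node. Likewise, a query can hit the outgoing path of an open unsolved lock $v$ only if $y$ is the terminal and the label has the right half of $z_v$. Such a query solves $v$. Barring failure, therefore, all answers are correct and every lock counted by $\Lambda$ is solved.

For a fixed lock $v$, the whole simulation up to the solution of $v$ is a randomized algorithm querying $M_v$. So $\mathbb P(v\text{ is solved})$ is at most $\gamma$ times the expected number of queries forwarded to $v$. Each query is forwarded at most once. Summing over $v$ and returning to the real experiment gives

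$$\mathbb E\Lambda\le\gamma\big(\mathbb EQ+2^{\lambda b}2^{-b/13}\big)+2^{\lambda b}2^{-b/13}\le\gamma\,\mathbb EQ+2^{-b/20}.\qquad∎$$

### E. Counters and Locks

One composition costs up to $b^3$ extra steps per node. Iterating it spreads this cost over ever larger modules.

Put $\mu=\lambda/(10d)$, $N_0=1$ and $N_{i+1}=K_iN_i$. Here $K_i=\lfloor2^{\mu b_i}\rfloor$ for $i<m-1$, and the last factor $K_{m-1}$ is any integer in $[1,2^{\mu b_{m-1}}]$. By induction, $N_i\le2^{\mu b_i}$. For fixed $b_0$, the number $N=N_m$ can be placed within a factor two below any large target, and $b_m=O(\log N)$.

**Lemma 4.6:** There are modules of level $m$ and duration $O(N)$ of the following two kinds. The implied constants may depend on $b_0$, but not on $N$ or $n$.

(a) A random module that is $(2/N)$-hard.

(b) For each $j\in J$, a *counter* with output $X_j\in\{0,\dots,N\}$ such that

$$\big|\mathbb E_\theta X_j/N-\beta_j(\theta)\big|\le2^{-b_0/12},\qquad\mathbb E_\theta(X_j-\mathbb E_\theta X_j)^{2d}=O(N^d).$$

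*Proof:* In both cases, level $i+1$ is the composite of a program of depth $K_i$ over the module of level $i$. By Lemma 4.4(c), the durations obey $\tau_{i+1}/N_{i+1}\le\tau_i/N_i+b_i^3/N_i$. Since $N_i\ge K_{i-1}$, the increments have bounded sum, and $\tau_m=O(N)$.

(a) Start with the plain module, which is $\gamma_0$-hard for $\gamma_0=1$. At level $i$, compose a path of $K_i$ independent locks followed by a sink. It suffices to check hardness against deterministic algorithms, and these may be assumed to make $Q\ge1$ queries. Querying the new terminal forces $\Lambda=K_i$. Truncate the algorithm after $2^{\lambda b_i}$ queries and use Markov's inequality and Lemma 4.5. The composite is then $\gamma_{i+1}$-hard with

$$\gamma_{i+1}=(\gamma_i+2^{-b_i/20})/K_i+2^{-\lambda b_i}.$$

As $N_{i+1}\le2^{\lambda b_i/5}$, it follows that $N_{i+1}\gamma_{i+1}\le N_i\gamma_i+2\cdot2^{-4\lambda b_i/5}$. Thus $N_i\gamma_i\le2$ at every level.

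(b) Start with the $j$-fork. At level $i$, use the program with nodes $(l,s)$, where $0\le l\le K_i$ and $0\le s\le lN_i$. Output $u$ leads from $(l,s)$ to $(l+1,s+u)$, and the sink $(K_i,s)$ has index $s$. There are at most $4N_{i+1}^2\le2^{\lambda b_i/2}$ edges. Fix any good keys.

By Lemma 4.4(a), the new output is within $2^{-b_i/11}$ in total variation of a sum of $K_i$ independent old outputs. The mean divided by $N_i$ therefore changes by at most $2^{-b_i/11}$ from level $i$ to level $i+1$. This gives the first bound.

Cumulants add over independent sums. For laws on $[0,N_{i+1}]$, a perturbation of size $\delta$ in total variation changes the $r$th cumulant by $O(\delta N_{i+1}^r)$. Moreover, $N_{i+1}^{2d}\le2^{\lambda b_i}$. So for each $r\le2d$, the changes in the $r$th cumulant divided by $N_i$ have bounded sum, and the final cumulant is $O(N)$. The central moment of order $2d$ is a fixed sum of products of at most $d$ such cumulants. ∎

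## V. The Price and Shape of Performance

### A. From Modules to Fitness Functions

A module $S$ of level $L$ defines a fitness function $f_S$. If $\pi(x)\notin S$, put $f_S(x)=|\pi(x)|$. Otherwise, encode the value of $\pi(x)$ as a negative integer, using a fixed code in which better values are smaller. Once the EA has reached $S$, its image under $\pi$ is the walk on $S$.

**Lemma 5.1:** On $f_S$, the EA reaches $S$ in expected time $O(b_L^{5/2})$. It arrives on the ramp except with probability $2^{-b_L/4}$.

*Proof:* Until it evaluates a point of $S$, the EA behaves as on the function $|\pi(x)|$. On that function, Lemma 4.1(b) shows that it reaches $0\in S$ in expected time $O(b_L^{5/2})$. The law of that process is invariant under permutations of register $L$. Hence, given that 0 has not yet been reached, each evaluation has a prescribed content of register $L$ with weight in $[3b_L/8,5b_L/8]$ with probability at most $2^{-3b_L/8}$. Sum over time and over the at most $2^{\lambda b_L}$ points off the ramp. ∎

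To *flatten* a set of regions that includes all sinks is to give their points one common fitness, smaller than every other. By (M1), the resulting function is unimodal. Any optimizer runs on it exactly as on $f_S$ until it first evaluates an optimum.

### B. The Lower Bound

**Theorem 5.2:** For every mutation family of rank $d$, there is a constant $C$ with the following property. For all $T\ge C$ and $n\ge C\log T$, there is a distribution over unimodal functions in $\mathcal E(T)$ under which every black-box optimizer finds an optimum within $Q$ evaluations with probability at most

$$\frac{C\,Q}{T^{1+d/2}}.$$

In particular, $\mathrm{Price}(T)=\Omega(T^{1+d/2})$.

*Proof:* Take $J$ from Lemma 2.1(a), and let $\varsigma$ be a continuous right inverse of $\rho_J$ on a cube $B$ of radius $2\eta$. Fix a small $\sigma$ and put $b_0=8\lceil1/\sigma\rceil$. Construct the modules of Lemma 4.6 for a large $N$, with $L=m+1$, and write $b=b_m$. The registers fit whenever $n\ge2b/\sigma$, and this threshold is $O(\log N)$.

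*Calibration.* For independent counter outputs $X_j$, let $W=(a_jX_j/N)_{j\in J}$ and $\bar w(\theta)=\mathbb E_\theta W$. The map $\bar w$ is continuous. By Lemmas 4.3 and 4.6, $\sigma$ can be fixed so that $|\bar w-\rho_J|\le\eta$ for all admissible $N$ and $n$.

Let $\Xi$ be a grid of spacing $N^{-1/2}$ in the cube of radius $\eta$ concentric with $B$, with at least $(\eta\sqrt N)^d$ points. For $\xi\in\Xi$, the continuous map $w\mapsto\xi+w-\bar w(\varsigma(w))$ sends $B$ into itself. Brouwer's fixed point theorem gives a parameter $\theta_\xi$ with $\bar w(\theta_\xi)=\xi$. Define

$$g(w,\xi)=1+\big\lfloor(\sqrt N\,|w-\xi|)^d\big\rfloor.$$

The moment bound in Lemma 4.6(b) yields

$$\mathbb E_{\theta_\xi}\,g(W,\xi)=O(1).\tag{2}$$

*The distribution.* Let $D=O(N^{d/2})$ be the largest possible value of $g$. Form a tree program that runs the $d$ counters in succession, with a separate branch for every outcome $w$ of $W$. Continue each branch with $D$ locks and a sink. The locks carry independent copies of the module in Lemma 4.6(a). For large $N$, the tree has at most $N^{2d}\le2^{\lambda b/2}$ edges. Let $S$ be its composite with uniformly random good keys.

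Draw $\xi$ uniformly from $\Xi$, independently of $S$. On each branch $w$, flatten the regions of all nodes that have at least $g(w,\xi)$ locks as proper ancestors. Call the resulting unimodal function $f_{S,\xi}$.

*Each function is easy for the right parameter.* Run $\mathcal G_{\theta_\xi}$ on any realization of $f_{S,\xi}$. By (2), the ideal run visits $O(1)$ nodes in expectation before reaching a flattened one. The error probabilities in Lemmas 4.4(a) and 5.1, multiplied by the number of nodes, total less than one. So the EA also visits $O(1)$ regions in expectation. By Lemma 4.4(b), each costs $O(N+b^{5/2})$ expected steps. With Lemma 5.1, this gives

$$\psi(\mathcal G_{\theta_\xi},f_{S,\xi})=O(N).$$

Choose $N=\Theta(T)$ so that this runtime is at most $T$.

*The distribution is hard for every optimizer.* The claim is trivial for $Q>N^{1+d/2}$, so assume $1\le Q\le N^{1+d/2}\le2^{\lambda b}$. Run the optimizer for $Q$ steps on $f_S$, which does not depend on $\xi$. Each evaluation amounts to one query to $S$. Let $\Lambda_w$ be the number of locks on branch $w$ that are counted by $\Lambda$. Lemma 4.5 gives

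$$\mathbb E\sum_w\Lambda_w\le2Q/N+2^{-b/20}\le3Q/N.$$

The run on $f_{S,\xi}$ succeeds only if the run on $f_S$ touches a region that is flattened for $\xi$. This requires $g(w,\xi)\le\Lambda_w$ for some $w$. It then follows that $\Lambda_w\ge1$ and $|w-\xi|\le\Lambda_w^{1/d}/\sqrt N$. For a given $w$, at most $(2\Lambda_w^{1/d}+1)^d\le3^d\Lambda_w$ grid points satisfy these conditions. The success probability is therefore at most

$$\frac{3^d}{(\eta\sqrt N)^d}\cdot\frac{3Q}N=O\!\left(\frac Q{T^{1+d/2}}\right).$$

Taking $Q$ to be a small multiple of $T^{1+d/2}$ proves the bound on the price. ∎

**Corollary 5.3:** For $T\ge C$ and $n\ge C\log T$, with $C$ depending on the family:

(a) The convex span of any independent bank of $k$ mutation operators has price $\Theta(T^{(k+1)/2})$.

(b) The (1+1) EA with mutation rate $c/n$, $c\in[c_1,c_2]$, has price $\Theta(T^{3/2})$.

Furthermore, no black-box optimizer has runtime bounded by a fixed polynomial in $n$ and the runtime of the best (1+1) EA with a static unbiased mutation operator.

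*Proof:* Combine Theorems 3.1 and 5.2. For the last claim, apply (a) to the operators that flip $1,\dots,k$ bits, with $k$ large and $n=\Theta(\log T)$. ∎

Theorem 5.2 also limits parameter tuning. Suppose that on each function in $\mathcal E(T)$, a tuner spends $Q$ evaluations and with probability at least $1/2$ returns a setting of expected runtime at most $R$. Running that setting for $2R$ steps then finds an optimum with overall probability at least $1/4$. Hence $Q+R=\Omega(T^{1+d/2})$.

### C. Performance Along the Convex Span

The same construction describes the possible shapes of the map $\theta\mapsto\psi(\mathcal G_\theta,f)$.

**Theorem 5.4:** For every identifiable mutation family and every $\varepsilon>0$, there are $\kappa,C>0$ with the following property. For all large $n$ and every function $\Phi:\Theta\to[1,2^{\kappa n}]$, there is a unimodal $f$ such that, for all $\theta\in\Theta$,

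$$\tfrac12\inf_{|\theta'-\theta|\le\varepsilon}\Phi(\theta')\ \le\ \psi(\mathcal G_\theta,f)\ \le\ n^C\sup_{|\theta'-\theta|\le\varepsilon}\Phi(\theta').$$

*Proof:* Take $J$ and $\eta$ from Lemma 2.1(b). Fix $\sigma$ so that $|a_j\beta_j-\rho_j|\le\eta$ for $j\in J$. Put $L=1$, $b=b_0=8\lfloor\sigma n/16\rfloor$, $\kappa=\lambda\sigma/8$ and $N=n^{2\max J}$.

The program first runs each $j$-fork $N$ times. Its nodes record the step number and the counts $X_j$ of output 1, so polynomially many nodes suffice. For each final outcome $W=(a_jX_j/N)_{j\in J}$, choose $\hat\theta$ minimizing $|\rho_J(\hat\theta)-W|$. Append a path of $\lceil\Phi(\hat\theta)\rceil$ plain modules and a sink. There are at most $n^{O(1)}2^{\kappa n}\le2^{\lambda b/2}$ edges. Compose with good keys, and flatten the sinks to obtain $f$.

In the ideal run, Hoeffding's inequality gives $|W-\rho_J(\theta)|\le2\eta$ except with probability $e^{-\Omega(n^2)}$. In that case $|\rho_J(\hat\theta)-\rho_J(\theta)|\le4\eta$, and so $|\hat\theta-\theta|\le\varepsilon$. By Lemmas 4.4(a) and 5.1, the EA follows such a path of the program except with probability $2^{-b/12}$. Each region visited takes at least one evaluation, which proves the lower bound.

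The exceptional probability times the number of nodes is less than one. Each region costs $O(n^{5/2})$ expected steps by Lemma 4.4(b). This proves the upper bound. ∎

**Corollary 5.5:** For every independent bank, every mixture $\alpha$ and every $\varepsilon>0$, there are unimodal functions on which $\mathcal G_\alpha$ has polynomial runtime, while every mixture at distance greater than $\varepsilon$ from $\alpha$ has runtime $2^{\Omega(n)}$. The same holds for every mutation rate $c/n$ within a fixed range $c\in[c_1,c_2]$, including rates with $c<1$.

*Proof:* Apply Theorem 5.4 with $\varepsilon/2$, taking $\Phi=1$ within distance $\varepsilon/2$ of the chosen parameter and $\Phi=2^{\kappa n}$ elsewhere. ∎

## VI. Discussion and Future Work

Theorem 5.4 confirms, for every independent bank of mutation operators, the expectation in [14] that interior points of the span can be best. It also shows that continuity is no guide to where they lie. Even on a unimodal fitness function, performance can have any fixed number of wells separated by exponential barriers. The benign landscapes reported in [17] must therefore reflect additional structure in the problems studied.

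Corollary 5.3 separates convex control from algorithm selection. The best of $k$ pure optimizers can be matched within a factor $k$ by interleaving their runs, whereas the best mixture costs a factor $T^{(k-1)/2}$. In the worst case, restarting over a grid is optimal, and feedback from the fitness values saves at most a constant factor.

These results have limits. The hard functions are artificial, their optima are not unique, and the constants are very large. They do not show that mixtures win on most problems under any natural distribution. The upper bound covers every bank of black-box optimizers, but the lower bound has been proven only for banks of (1+1) EAs. It remains open whether spans of population-based methods, such as differential evolution and particle swarms, have the same price. It would also be useful to find structural conditions on fitness functions under which the price falls to $T$ times a polylogarithmic factor.

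## VII. Conclusion

For independent banks of $k$ mutation operators, every mixture is exponentially better than all distant mixtures on some unimodal problem. Solving every problem that the best mixture solves in time $T$ takes time $\Theta(T^{(k+1)/2})$. This is the cost of convex control in the worst case: a factor $\sqrt T$ for each free mixing weight, whatever method of control is used.
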